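\documentclass[11pt,leqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\DeclareMathOperator{\spt}{spt}
\newcommand{\step}[1]{\smallskip\par\noindent\emph{#1.}}

\title[The effective dimension of radial costs]{Sample complexity for divergence regularized optimal transport: the effective dimension of radial costs}
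\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We bound the error of the empirical divergence regularized transport cost for marginals on $\R^d$ with exponential tails and costs $h(|x-y|)$ with $|h'(s)|\lesssim s^{p-1}$. For this class Han and Wiesel obtained the rate $n^{-1/2}\eps^{-d/2}$, up to powers of $\log n$. We show that radial symmetry, with no further smoothness, replaces $d$ by $D=\max\{d/p,(d+2)/2+\eta\}$ for any $\eta>0$, and by $D=\max\{d/p,(d+1)/2\}$ if $h$ is nondecreasing. For $d\ge3$ and the entropy ($\alpha=1$) or the $\alpha$-divergence, the error is at most $n^{-1/2}\eps^{-(D-2)/(2+2(\alpha-1)D)}$, up to powers of $\log(1/\eps)$ and with no logarithm in $n$. Over nondecreasing $h$ this exponent is optimal.
\end{abstract}

\maketitle

\section{Introduction}

Consider probability measures $\mu,\nu$ on $\R^d$ that are known only through independent observations $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_n\sim\nu$, and let $\mu_n,\nu_n$ be the two empirical measures. For a cost $c$, a convex function $\varphi$ and $\eps>0$, the regularized transport cost is
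\begin{equation}\tag{ROT}
\cC_\eps(\mu,\nu):=\inf_{\pi}\int c\,d\pi+\eps\int\varphi\Big(\frac{d\pi}{d(\mu\otimes\nu)}\Big)\,d(\mu\otimes\nu),
\end{equation}
where $\pi\ll\mu\otimes\nu$ runs over couplings of $\mu$ and $\nu$. We write $\cC_0$ for the classical cost $\inf_\pi\int c\,d\pi$ over all couplings. For Lipschitz costs and $d\geq3$, the plug-in estimator of $\cC_0$ can converge as slowly as $n^{-1/d}$. Regularization restores the rate $n^{-1/2}$, and the dimension moves into the constant as a negative power of $\eps$. The subject of this paper is the size of that power in
\begin{equation}\label{eq:aim}
\E\big[|\cC_\eps(\mu_n,\nu_n)-\cC_\eps(\mu,\nu)|\big].
\end{equation}

Han and Wiesel \cite[Theorem 2.5]{HW} bound \eqref{eq:aim} for marginals with exponential tails and locally Lipschitz radial costs of growth order $p$. Up to powers of $\log n$, their bound is $n^{-1/2}$ times the square root of a covering number at scale $\eps$. For full-dimensional supports this gives $n^{-1/2}(\log n)^C\eps^{-d/2}$. Their argument uses the cost through its local Lipschitz constants.

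Our main result, Theorem \ref{thm:main}, uses in addition that the level sets of a radial cost are unions of concentric spheres. In the setting of \cite{HW} with $p\ge2$ and $d\ge3$, it improves the entropic rate to $n^{-1/2}\eps^{-(d-2)/4-\eta}$ for every $\eta>0$. If the cost is a nondecreasing function of the distance, the exponent becomes $(d-3)/4$, and Theorem \ref{thm:lower} shows that this is optimal. Thus a radial cost that is merely Lipschitz has an effective dimension close to $d/2$, the value known for $C^2$ costs.

\subsection{Related work}
Parametric rates for the entropic cost were obtained for smooth costs in \cite{Gen,MN}, and for bounded costs, with constants exponential in $1/\eps$, in \cite{RS}. Stromme \cite{Str} proved the covering number bound for Lipschitz costs that \cite{HW} extends. Groppe and Hundrieser \cite{GH} obtained related bounds from the metric entropy of the potentials. Other divergences are treated in \cite{BEZ,GEN,YZ}.

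Two recent papers are closest to ours. Gonz\'alez-Sanz, Nutz and Stromme \cite[Theorem 1.1]{GNS} consider bounded supports, Lipschitz costs and the $\alpha$-divergence. They bound the bias by $n^{-1/2}\eps^{-k/(2+2(\alpha-1)k)}$ for every $k$ above the smaller Minkowski dimension of the supports. Leung, Okada and Wong \cite[Theorem 1.1]{LOW} consider the entropy and the particular cost $|x-y|^p$ on a cube. Up to logarithms, they find the minimax rate $n^{-s/d}\wedge n^{-1/2}\eps^{1-d/(2s)}$, where $s=p\wedge2$ and $d>2s$. For $\cC_0$, rates faster than $n^{-1/d}$ are derived from smoothness or semiconcavity of the cost in \cite{MNW,HSM}. We are not aware of an earlier bound that lowers the dimension through radial symmetry.

For non-monotone costs we need an incidence estimate. Cohen, Pohoata and Zakharov \cite[Theorem 1.1]{CPZ} proved that among $\sigma^{-3/2-\eta}$ points in the unit square, each with a line through it, some point is within $\sigma$ of the line of another, once $\sigma$ is small. We require a version for ordered configurations in higher dimension. Its proof in Appendix \ref{app:inc} follows their strategy.

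\subsection{Notation}
The open Euclidean ball is $B_r(x)$, and $B_r=B_r(0)$. The least number of balls of radius $t$ that cover $A$ is $\mathcal N(A,t)$. We write $M_p(P)=(\int|x|^p\,dP)^{1/p}$, and $W_p$ is the Wasserstein distance. The right derivative of $\varphi$ is $\varphi'$, and $\psi(s)=\sup_{\lambda\ge0}\{s\lambda-\varphi(\lambda)\}$. Constants $C$ may change at each occurrence, and $A\lesssim B$ means $A\le CB$. Throughout,
\[
\ell:=\log(e/\eps).
\]

\section{Main result}

We impose one condition each on the marginals, the cost and the divergence. The condition on the cost is that of \cite{HW}, and the other two relax theirs.

\begin{assumption}\label{as:tail}
There are $a,K>0$ such that $\cE(\mu,\nu)\le K$, where
\[
\cE(P,Q):=\int\exp(|x|^a/K)\,(P+Q)(dx).
\]
\end{assumption}

\begin{assumption}\label{as:cost}
We have $c(x,y)=h(|x-y|)$, where $h:[0,\infty)\to[0,\infty)$, $h(0)=0$, and for some $p\ge1$ and $C_p>0$,
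\[
|h(s)-h(s')|\le C_p(s\vee s')^{p-1}|s-s'|,\qquad s,s'\ge0.
\]
\end{assumption}

\begin{assumption}\label{as:div}
The function $\varphi:[0,\infty)\to\R$ is continuous and convex with $\varphi(1)=0$, and there are $\kappa>0$ and $\beta\ge0$ such that
\[
\varphi'(2\lambda)-\varphi'(\lambda)\ge\kappa\lambda^\beta,\qquad\lambda\ge1.
\]
\end{assumption}

\begin{example}
The entropy $\varphi_1(\lambda)=\lambda\log\lambda$ and the $\alpha$-divergences $\varphi_\alpha(\lambda)=(\lambda^\alpha-1)/\alpha$, $\alpha>1$, satisfy Assumption \ref{as:div} with $\beta=\alpha-1$. Every continuous $\varphi$ allowed by \cite[Assumption 2.3]{HW} satisfies it with $\beta=0$. Indeed, that assumption makes $\log\psi'$ Lipschitz on $[\varphi'(1),\infty)$, and $\log\psi'$ increases by $\log2$ between $\varphi'(\lambda)$ and $\varphi'(2\lambda)$.
\end{example}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:tail}--\ref{as:div} hold, and let $S$ be either $\spt\mu$ or $\spt\nu$. Let $D\ge2$ satisfy one of the following conditions.
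\begin{enumerate}
\item[(a)] $S$ lies in an affine subspace of dimension $k\ge1$ (one may always take $k=d$), and
\[
D\ge\frac kp,\qquad D>\frac{k+2}2.
\]
\item[(b)] $h$ is nondecreasing, $S$ lies in an affine subspace or a compact $C^2$ submanifold of dimension $k\ge1$, and
\[
D\ge\max\Big\{\frac kp,\frac{k+1}2\Big\}.
\]
\item[(c)] $\mathcal N(S\cap B_r,t)\le K(r/t)^D$ for all $r\ge1$ and $0<t\le r$.
\end{enumerate}
For $\eps\in(0,1]$ define
\[
\delta:=\eps^{1/(1+\beta D)},\qquad
\Delta:=\min\big\{1,\ \delta+\eps\big(\varphi'(\delta^{-D})-\varphi'(1)\big)\big\}.
\]
Then for all $n\ge1$,
\begin{equation}\label{eq:main}
\E\big[|\cC_\eps(\mu_n,\nu_n)-\cC_\eps(\mu,\nu)|\big]\le\frac{C\,\Delta\,\delta^{-D/2}}{\sqrt n}\,\log^C(e/\eps).
\end{equation}
The constant $C$ depends only on $d,p,C_p,a,K,\varphi,D$ and, if applicable, the submanifold.
\end{theorem}

The dimension in (b) cannot be lowered.

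\begin{theorem}\label{thm:lower}
Let $d\ge3$, $p\ge1$ and $D=\max\{d/p,(d+1)/2\}$. Take $h(s)=s^p$ if $D=d/p$, and $h(s)=(s-1)_+$ otherwise. Let $\varphi=\varphi_\alpha$ and $\beta=\alpha-1$. For $n\ge2$ and $\eps\in(0,1]$ put
\[
t:=n^{-1/D}\vee4\delta\quad\text{if }\alpha>1,\qquad t:=n^{-1/D}\vee4\eps\log n\quad\text{if }\alpha=1.
\]
There is $C=C(d,p)$ with the following property. If $t\le1/C$, there are $\mu,\nu$ with finite supports in $B_2$, depending on $(n,\eps)$ only through $t$, such that
\[
\E[\cC_\eps(\mu_n,\nu_n)]-\cC_\eps(\mu,\nu)\ge\frac{t^{1-D/2}}{C\sqrt n}.
\]
\end{theorem}

Both choices of $h$ are nondecreasing and satisfy Assumption \ref{as:cost}.

The proof of Theorem \ref{thm:main} replaces the covering number by the largest number of pairs $(x_i,y_i)$ that form an optimal assignment with a prescribed margin. This number controls both the optimal density and the complexity of the empirical potentials. When the pairs are sorted by the value of a potential, each $x_j$ must stay away from every earlier sphere with centre $y_i$ through $x_i$. We show that such sequences of spheres are much shorter than a packing argument suggests.

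\begin{remark}
For $\eps>1$, applying the theorem to $c/\eps$ with regularization $1$ gives the bound $C\eps/\sqrt n$. Unlike the constant in \cite{HW}, ours depends on the ambient dimension. In case (a) it comes from a compactness argument and is not explicit.
\end{remark}

\textbf{Structure of the article.} Section \ref{sec:ex} compares Theorem \ref{thm:main} with earlier bounds, and Section \ref{sec:prelim} contains preliminaries. The geometric estimates are stated in Section \ref{sec:geo} and the statistical ones in Section \ref{sec:bias}. Section \ref{sec:main} combines them. The remaining proofs are in Section \ref{sec:aux} and the appendices.

\subsection{Examples and discussion of Theorem \ref{thm:main}}\label{sec:ex}

\begin{corollary}[Entropy and $\alpha$-divergences]\label{cor:alpha}
In Theorem \ref{thm:main} let $\varphi=\varphi_\alpha$ with $\alpha\ge1$. Then
\[
\E\big[|\cC_\eps(\mu_n,\nu_n)-\cC_\eps(\mu,\nu)|\big]\le\frac{C\ell^C}{\sqrt n}\,\eps^{-\frac{D-2}{2+2(\alpha-1)D}}.
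\]
\end{corollary}

\begin{proof}
We have $\Delta\le2\delta$ if $\alpha>1$, and $\Delta\le D\ell\delta$ if $\alpha=1$.
\end{proof}

For $p\ge2$, $d\ge3$ and full-dimensional supports, the exponents of $1/\eps$ compare as follows, with $\eta>0$ arbitrary.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
&entropy&quadratic ($\alpha=2$)\\\hline
\cite{HW}, with powers of $\log n$&$d/2$&$d/2$\\
\cite{GNS}, bounded supports&$d/2+\eta$&$d/(2d+2)+\eta$\\
Theorem \ref{thm:main}(a), any $h$&$(d-2)/4+\eta$&$(d-2)/(2d+8)+\eta$\\
Theorem \ref{thm:main}(b), nondecreasing $h$&$(d-3)/4$&$(d-3)/(2d+6)$
\end{tabular}
\end{center}
Theorem \ref{thm:lower} with $n=\lceil\delta^{-D}\rceil$, or any fixed larger power of $1/\delta$, shows that the last row is optimal. Since conditions (a)--(c) involve only one marginal, the bound adapts to the simpler of the two. For example, if one marginal lives on a compact three-dimensional $C^2$ manifold, $p\ge3/2$ and $h$ is nondecreasing, then Corollary \ref{cor:alpha} depends on $\eps$ only logarithmically.

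For the particular cost $|x-y|^p$ and the entropy, our exponent agrees with \cite{LOW} when $p\le2d/(d+1)$. For larger $p$ their bound is smaller, by a factor of at most $\eps^{-1/4}$ up to logarithms. By Theorem \ref{thm:lower}, this difference is unavoidable under Assumption \ref{as:cost}.

One gap remains. Over all $h$, monotone or not, we show only that the best $D$ lies between $\max\{d/p,(d+1)/2\}$ and $\max\{d/p,(d+2)/2\}$. The two values coincide if $p\le2d/(d+2)$.

The gain is due to radial symmetry, and not only to flatness near the diagonal. The Lipschitz cost $\min\{|x-y-e_1|,(|x-y|-\frac14)_+\}$ vanishes near the diagonal. On $B_{1/8}(e_1)\times B_{1/8}$ it is a translate of $|x-y|$, so its effective dimension is $d$.

Theorem \ref{thm:main} also gives a bound without regularization.

\begin{corollary}[Unregularized cost]
Let Assumptions \ref{as:tail} and \ref{as:cost} hold, and let $D$ be as in Theorem \ref{thm:main}. Then for $n\ge2$,
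\[
\E\big[|\cC_0(\mu_n,\nu_n)-\cC_0(\mu,\nu)|\big]\le Cn^{-1/D}(\log n)^C.
\]
\end{corollary}

\begin{proof}
Take the entropy and $\eps=n^{-1/D}$. For marginals with at most $2n$ atoms, $0\le\cC_\eps-\cC_0\le\eps\log(2n)$. Corollary \ref{cor:alpha} at sample sizes $n$ and $2n$ therefore gives
\[
\E|\cC_0(\mu_n,\nu_n)-\cC_0(\mu_{2n},\nu_{2n})|\lesssim n^{-1/D}(\log n)^C.
\]
Sum this along $n,2n,4n,\dots$ and apply Fatou's lemma. The almost sure limit is $\cC_0(\mu,\nu)$ by Lemma \ref{lem:stab}(i) below.
\end{proof}

In particular, for $(|x-y|-1)_+$ and $d\ge3$, the worst-case rate is $n^{-2/(d+1)}$ up to logarithms. The lower bound follows by letting $\eps\to0$ in Theorem \ref{thm:lower}.

\section{Preliminary results}\label{sec:prelim}

In Sections \ref{sec:prelim}--\ref{sec:aux} the hypotheses of Theorem \ref{thm:main} hold. Proofs are postponed to Section \ref{sec:aux}.

\subsection{Basics}
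Assumption \ref{as:cost} gives $0\le c(x,y)\le C_p|x-y|^p$. It also shows that $c$ is $C_p(2R)^{p-1}$-Lipschitz in each variable on $B_R\times B_R$. Adding a multiple of $\lambda-1$ to $\varphi(\lambda)$ does not change $\cC_\eps$, so we assume $\varphi'(1)=0$. Note that
\[
\eps\le\delta\le\Delta\le1,\qquad\eps\delta^{-\beta D}=\delta.
\]
Part (i) of the next lemma is the stability estimate of \cite{EN}. Part (ii) is the Efron--Stein argument of \cite{dBL}, which \cite{GNS} uses for bounded costs.

\begin{lemma}\label{lem:stab}
(i) For $\eps\ge0$ and $P,P',Q$ with finite $p$-th moments,
\[
|\cC_\eps(P,Q)-\cC_\eps(P',Q)|\le C_p\big(M_p(P)+M_p(P')+M_p(Q)\big)^{p-1}W_p(P,P').
\]
(ii) We have $\operatorname{Var}(\cC_\eps(\mu_n,\nu_n))\lesssim1/n$.
\end{lemma}

\subsection{Regularized optimal transport on finite supports}
Call $(P,Q)$ \emph{admissible} if $P$ and $Q$ are finitely supported probability measures, one carried by $\spt\mu$ and the other by $\spt\nu$, in either order. Then $\cC_\eps(P,Q)$ is a finite-dimensional convex program in the density of the coupling. Its feasible set is compact, and the density $1$ is feasible and strictly positive. Lagrange duality gives
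\begin{equation}\label{eq:dual}
\cC_\eps(P,Q)=\max_{f,g}\int f\,dP+\int g\,dQ-\eps\int\psi(u/\eps)\,d(P\otimes Q),
\end{equation}
where $u(x,y):=f(x)+g(y)-c(x,y)$. We fix an optimal coupling $\pi$ with density $\rho$, and a maximizer $(f,g)$ such that $0$ is a median of $g$ under $Q$. These functions are only evaluated on the supports. Since $u\in\eps\,\partial\varphi(\rho)$, for every $\lambda>0$ we have
\begin{equation}\label{eq:kkt}
\rho\le\lambda\ \Longrightarrow\ u\le\eps\varphi'(\lambda),\qquad
\rho>\lambda\ \Longrightarrow\ u\ge\eps\varphi'(\lambda).
\end{equation}
The marginal constraints give
\begin{equation}\label{eq:markov}
P\big(\rho(\cdot,y)>\lambda\big)<1/\lambda,\qquad Q\big(\rho(x,\cdot)>\lambda\big)<1/\lambda,\qquad\pi(\rho\le\lambda\mid x)\le\lambda.
\end{equation}

\begin{lemma}\label{lem:pot}
If $P(|x|\le r)\ge3/4$ and $Q(|y|\le r)\ge3/4$, then
\[
f(x)\le C(1+r^p+|x|^p),\qquad g(y)\le C(1+r^p+|y|^p).
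\]
Moreover, $\int f^4\,dP\lesssim\cE(P,Q)$.
\end{lemma}

\subsection{Matchings}

\begin{definition}
Pairs $(x_1,y_1),\dots,(x_N,y_N)$ form a \emph{$t$-matching} if there are numbers $f_i,g_i$ with
\[
c(x_i,y_i)=f_i+g_i,\qquad c(x_i,y_j)\ge f_i+g_j+t\quad(i\ne j).
\]
Let $\cM(R,t)$ be the largest size of a $t$-matching in $(\spt\mu\cap B_R)\times(\spt\nu\cap B_R)$.
\end{definition}

The number $\cM(R,t)$ is nonincreasing in $t$ and symmetric in $\mu,\nu$. If a $t$-matching is ordered so that $f_1\le\dots\le f_N$, then
\begin{equation}\label{eq:ladder}
c(x_j,y_i)\ge c(x_i,y_i)+t\qquad\text{for all }i<j.
\end{equation}

\section{Bounding $\cM(R,t)$}\label{sec:geo}

For a radial cost, \eqref{eq:ladder} keeps $x_j$ away from the sphere with centre $y_i$ through $x_i$. If $h$ is nondecreasing, it also places $x_j$ outside that sphere. The next proposition treats both situations.

\begin{proposition}\label{prop:sph}
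Let $\sigma\in(0,1]$, let $x_1,y_1,\dots,x_N,y_N\in B_1\subset\R^k$, and put
\[
q_{ij}:=|x_j-y_i|^2-|x_i-y_i|^2.
\]
\begin{enumerate}
\item[(i)] If $q_{ij}\ge\sigma$ for all $i<j$, then $N\le C_k\,\sigma^{-(k+1)/2}$.
\item[(ii)] If $|q_{ij}|\ge\sigma$ for all $i<j$, then $N\le C_{k,\eta}\,\sigma^{-(k+2)/2-\eta}$ for every $\eta>0$.
\end{enumerate}
\end{proposition}

Applying this at each dyadic distance from the diagonal gives the following bound. It is the only place where conditions (a)--(c) are used.

\begin{proposition}\label{prop:M}
For $R\ge1$ and $0<t\le R^p$,
\[
\cM(R,t)\lesssim(R^p/t)^D\log(eR^p/t).
\]
\end{proposition}

\section{Bounding $\E[\cC_\eps(P,Q_n)]-\cC_\eps(P,Q)$}\label{sec:bias}

Let $(P,Q)$ be admissible. Matchings enter the statistical problem through one combinatorial lemma.

\begin{lemma}\label{lem:turan}
Let $s\in\R$, $t>0$ and $\emptyset\ne A\subseteq\spt P\cap B_R$. Suppose that each $x\in A$ has a partner $y(x)\in\spt Q\cap B_R$ with $u(x,y(x))\ge s+t$. Then there is $x'\in A$ with
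\[
P\{x\in A:u(x,y(x'))>s\}\ge\frac{P(A)}{2\cM(R,t)}.
\]
\end{lemma}

Its first consequence concerns the density. Put $\rho_r^*(x):=\max\{\rho(x,y):y\in\spt Q\cap B_r\}$, with $\rho^*_r(x):=0$ if $x\notin B_r$ or the set is empty.

\begin{lemma}[Size of the density]\label{lem:dens}
For $r\ge1$ and $\lambda>0$,
\[
P(\rho_r^*>\lambda)\le\Lambda_r/\lambda,\qquad\text{where }\Lambda_r:=Cr^{pD+1}\ell\,\delta^{-D}.
\]
\end{lemma}

The second consequence concerns the potential.

\begin{lemma}[Approximation of the potential]\label{lem:approx}
There are finite classes $\cF_1,\dots,\cF_J$ of bounded functions, not depending on $(P,Q)$, such that
\[
\sum_{j=1}^J\max_{F\in\cF_j}\|F\|_\infty\sqrt{\log(2|\cF_j|)}\lesssim\ell^C\delta^{1-D/2},
\]
and such that for every admissible $(P,Q)$ there are $F_j\in\cF_j$ with
\[
\int\Big|f-\sum_jF_j\Big|^2dP\lesssim\ell^C\Delta^2\,\cE(P,Q).
\]
\end{lemma}

We combine these lemmas with a form of the convexity argument of \cite{Str,GNS}, with chaining, and with a decomposition into dyadic shells in the spirit of \cite{FG}.

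\begin{proposition}\label{prop:bias}
If $Q_n$ is the empirical measure of $n$ independent samples from $Q$, then
\[
0\le\E[\cC_\eps(P,Q_n)]-\cC_\eps(P,Q)\lesssim\cE(P,Q)\,\frac{\ell^C\Delta\,\delta^{-D/2}}{\sqrt n}.
\]
\end{proposition}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

\begin{proof}
\step{Step 1: Finite supports}
Let $(P,Q)$ be admissible with $\cE(P,Q)\le K$, and let $P_n,Q_n$ be independent empirical measures. Apply Proposition \ref{prop:bias} to $(P,Q)$. Then apply it, conditionally on $Q_n$, to $(Q_n,P)$. Since $c$ is symmetric and $\E[\cE(Q_n,P)]\le K$, we obtain
\[
0\le\E[\cC_\eps(P_n,Q_n)]-\cC_\eps(P,Q)\lesssim\ell^C\Delta\,\delta^{-D/2}n^{-1/2}.
\]
By Lemma \ref{lem:stab}(ii), the standard deviation of $\cC_\eps(P_n,Q_n)$ is $\lesssim n^{-1/2}$. As $\Delta\delta^{-D/2}\ge1$, this proves \eqref{eq:main} for $(P,Q)$.

\step{Step 2: General marginals}
Partition $\spt\mu$ into $\spt\mu\setminus B_m$ and finitely many Borel sets of diameter at most $1/m$. Let $T_m$ send each piece to a point of least norm in its closure. Then $T_m$ takes finitely many values in $\spt\mu$, and on $\spt\mu$ we have $|T_m(x)|\le|x|$ and $T_m(x)\to x$. Do the same for $\nu$.

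The images of $\mu$ and $\nu$ satisfy the hypotheses of Step 1, and the images of $\mu_n,\nu_n$ are their empirical measures. As $m\to\infty$, all four images converge in $W_p$, almost surely. Lemma \ref{lem:stab}(i) and Fatou's lemma give \eqref{eq:main}.
\end{proof}

\section{Proof of auxiliary results}\label{sec:aux}

\subsection{Remaining proofs from Section \ref{sec:prelim}}

\begin{proof}[Proof of Lemma \ref{lem:stab}]
Let $(X,Y)$ be a coupling of $P,Q$, and obtain $X'\sim P'$ by applying a Markov kernel to $X$. By Jensen's inequality, the divergence of the law of $(X',Y)$ from $P'\otimes Q$ is at most that of $(X,Y)$ from $P\otimes Q$. The objective in (ROT) thus increases by at most $\E[c(X',Y)-c(X,Y)]$.

For (i), choose $(X,X')$ optimal for $W_p$. Apply H\"older's inequality to
\[
|c(X',Y)-c(X,Y)|\le C_p(|X|+|X'|+|Y|)^{p-1}|X-X'|,
\]
and then exchange $P$ and $P'$.

For (ii), let $V=\cC_\eps(\mu_n,\nu_n)$, with optimal coupling $\pi_n$. Let $V_i$ be the value after $X_i$ is replaced by an independent copy $X_i'$. Use the kernel that moves mass $1/n$ from $X_i$ to $X_i'$. Since $c\ge0$, we get $V_i-V\le n^{-1}\int c(X_i',y)\,\pi_n(dy\mid X_i)$. By Jensen's inequality,
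\[
\sum_i(V_i-V)_+^2\lesssim n^{-2}\sum_i\big(|X_i'|^{2p}+|Y_i|^{2p}\big).
\]
The analogous bound holds for the second sample. The Efron--Stein inequality gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pot}]
Fix $x$. By \eqref{eq:markov}, some $y$ satisfies $|y|\le r$, $g(y)\ge0$ and $\rho(x,y)\le8$. Then \eqref{eq:kkt} gives $f(x)\le c(x,y)+\eps\varphi'(8)$, which is the bound on $f$.

The set $\{g\le0,\ \rho>1/8\}$ has $\pi$-mass at least $3/8$, and on it $f\ge\eps\varphi'(1/8)\ge-C$. Hence $P(f\ge-C)\ge3/8$. For each $y$, \eqref{eq:markov} now provides $x$ with $|x|\le r$, $f(x)\ge-C$ and $\rho(x,y)\le8$. This gives the bound on $g$.

Given $x$, the event $\{\rho>1/2\}$ has $\pi$-probability at least $1/2$, and on it $f(x)\ge-g(y)-C$. Thus $\int f_-^4\,dP\le2\int(g_++C)^4\,dQ$. Use the pointwise bounds with $r^{4p}=4\int|x|^{4p}\,d(P+Q)\lesssim\cE(P,Q)$.
\end{proof}

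\subsection{Remaining proofs from Section \ref{sec:geo}}

Part (ii) of Proposition \ref{prop:sph} is proved in Appendix \ref{app:inc}.

\begin{proof}[Proof of Proposition \ref{prop:sph}(i)]
Put $s_i=|x_i-y_i|$ and $s_i'=(s_i^2+\sigma)^{1/2}$, so that $|x_j-y_i|\ge s_i'$ for $j>i$. If $s_i<\sqrt\sigma$, then $|x_j-x_i|\ge s_i'-s_i\ge\sqrt\sigma/3$ for all $j>i$. There are $\lesssim\sigma^{-k/2}$ such indices.

Now fix $r=2^m\sqrt\sigma<2$ with $m\ge0$. For the indices with $s_i\in[r,2r)$, consider the lenses
\[
L_i:=B_{r/2}(x_i)\cap B_{s_i'-r/2}(y_i)\subseteq B_2.
\]
They are pairwise disjoint, because $B_{r/2}(x_j)$ misses $B_{s_i'-r/2}(y_i)$ for $j>i$. The two balls defining $L_i$ have radii at least $r/2$. Along the line of centres they overlap in a segment of length $s_i'-s_i\in[\sigma/(5r),r/2]$. So $L_i$ contains a double cone with this axis and with radius $\frac12(r(s_i'-s_i))^{1/2}\gtrsim\sqrt\sigma$. Its volume is $\gtrsim\sigma^{(k+1)/2}/r$, and hence there are $\lesssim r\sigma^{-(k+1)/2}$ such indices. Sum over $m$.
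\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:M}]
By symmetry assume $S=\spt\mu$. Take a $t$-matching ordered as in \eqref{eq:ladder}. The points $x_i$ are $t/(C_p(2R)^{p-1})$-separated, which settles case (c).

In cases (a) and (b), let $r_0=t^{1/p}/C$, with $C\ge1$ so large that $C_p(2r_0)^p<t$. Assign to each pair the least $r\in\{r_0,2r_0,4r_0,\dots\}$ with $|x_i-y_i|\le r$. Then $r\le4R$, so there are $\lesssim\log(eR^p/t)$ possible values. For each $r$, partition $S\cap B_R$ into $\lesssim(R/r)^k$ pieces of diameter at most $r$. A \emph{group} consists of the pairs with a given $r$ and with $x_i$ in a given piece. Since $k\le pD$, it suffices to show that every group has $\lesssim(r^p/t)^D$ members.

Within a group, $|x_j-y_i|\le2r$. If $r=r_0$, then \eqref{eq:ladder} allows only one member. If $r>r_0$, then $|x_i-y_i|>r/2$. Assumption \ref{as:cost} implies $|h(s)-h(s')|\le C_p(s\vee s')^{p-2}|s^2-s'^2|$. So \eqref{eq:ladder} gives
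\begin{equation}\label{eq:q}
|q_{ij}|\gtrsim t\,r^{2-p}\qquad(i<j),
\end{equation}
and $q_{ij}>0$ if $h$ is nondecreasing.

Suppose that $S$ lies in an affine subspace. Projecting each $y_i$ onto it leaves $q_{ij}$ unchanged. After a translation and a dilation by $1/(3r)$, Proposition \ref{prop:sph} applies with $\sigma=t/(Cr^p)$ and gives the required bound.

Suppose finally that $h$ is nondecreasing and $S$ lies in a compact $C^2$ submanifold. Cover it by finitely many bi-Lipschitz $C^2$ parametrizations $\Xi$ defined on closed balls of $\R^k$, and choose each piece inside one of their images. Write $x_i=\Xi(v_i)$. The function $v\mapsto|\Xi(v)-y_i|^2$ has Hessian at most $2A$, where $A=C(1+r)$. Its gradient $\xi_i$ at $v_i$ satisfies $|\xi_i|\lesssim r$. With $z_i=v_i-\xi_i/(2A)$, Taylor's formula gives
\[
q_{ij}\le\xi_i\cdot(v_j-v_i)+A|v_j-v_i|^2=A\big(|v_j-z_i|^2-|v_i-z_i|^2\big).
\]
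All the points $v_i,z_i$ lie in a ball of radius $\lesssim r/(1+r)$. After rescaling this ball, \eqref{eq:q} shows that Proposition \ref{prop:sph}(i) applies to $(v_i,z_i)$, again with $\sigma=t/(Cr^p)$.
\end{proof}

\subsection{Remaining proofs from Section \ref{sec:bias}}

\begin{proof}[Proof of Lemma \ref{lem:turan}]
For $x,x'\in A$ write $x\sim x'$ if $u(x,y(x'))>s$ or $u(x',y(x))>s$. In particular $x\sim x$. Put $g_x=g(y(x))$ and $f_x=c(x,y(x))-g_x$, so that $f_x\le f(x)-s-t$. If $x\not\sim x'$, then
\[
c(x,y(x'))\ge f(x)+g_{x'}-s\ge f_x+g_{x'}+t.
\]
Every independent set of this graph therefore gives a $t$-matching, and has at most $\cM(R,t)$ elements.

The Motzkin--Straus theorem \cite{MS} states that $\sum_{x\sim x'}w_xw_{x'}\ge(\sum_xw_x)^2/m$ for nonnegative weights on a graph with independence number $m$. Here the sum is over ordered pairs and includes the diagonal. By symmetry,
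\[
(P\otimes P)\{(x,x')\in A^2:u(x,y(x'))>s\}\ge\frac{P(A)^2}{2\cM(R,t)}.
\]
Average over $x'\in A$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dens}]
We may assume $\lambda\ge2\delta^{-D}$. Each $x\in A:=\{\rho_r^*>\lambda\}$ has a partner in $B_r$ with $\rho(x,y(x))>\lambda$. By \eqref{eq:kkt} and Assumption \ref{as:div},
\[
u(x,y(x))\ge\eps\varphi'(\lambda/2)+\kappa\delta.
\]
Apply Lemma \ref{lem:turan} with $s=\eps\varphi'(\lambda/2)$ and $t=(\kappa\wedge1)\delta$. By \eqref{eq:kkt} and \eqref{eq:markov}, $P(u(\cdot,y)>s)<2/\lambda$ for every $y$. Hence $P(A)\le4\cM(r,t)/\lambda$, and Proposition \ref{prop:M} finishes the proof.
\end{proof}

For the next two proofs fix $R:=1\vee(20K\ell)^{1/a}\lesssim\ell^C$, and write $\cE=\cE(P,Q)\ge2$. Markov's inequality gives
\begin{equation}\label{eq:tail}
(P+Q)(B_r^c)\le\cE\,\eps^{10}\exp(-r^a/(2K)),\qquad r\ge R.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:approx}]
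If $\Delta=1$, take $J=0$ and use Lemma \ref{lem:pot}. So assume $\Delta=\delta+\eps\varphi'(\delta^{-D})$.

\step{Step 1: A good set}
If $P(B_R)\ge3/4$ and $Q(B_R)\ge3/4$, let $A$ be the set of $x\in\spt P\cap B_R$ that have a partner $y(x)\in\spt Q\cap B_R$ with $\rho(x,y(x))>1/2$. A point of $B_R\setminus A$ then sends at least half its mass outside $B_R$. Otherwise let $A=\emptyset$. In both cases
\begin{equation}\label{eq:A}
P(A^c)\le4(P+Q)(B_R^c)\le4\cE\eps^{10}.
\end{equation}
For $x\in A$, \eqref{eq:kkt} gives $u(x,y(x))\ge-C_0\Delta$, where $C_0=|\varphi'(1/2)|$. Together with Lemma \ref{lem:pot}, this shows that $|f(x)|$ and $|g(y(x))|$ are at most $t_0:=C_1R^p$ for a constant $C_1\ge1$. Put $t_j=2^{-j}t_0$, and let $J\lesssim\ell$ be the last index with $t_J\ge\Delta$.

\step{Step 2: One scale}
Fix $1\le j\le J$. Apply Lemma \ref{lem:turan} repeatedly with $t=t_j$ and $s=-C_0\Delta-t_j$, each time recording $y(x')$ and removing the points $x$ with $u(x,y(x'))>s$. Stop when no point is left, or after
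\[
m_j:=\lceil4\ell\,\cM(R,t_j)\rceil\lesssim\ell^Ct_j^{-D}
\]
rounds. The remaining part of $A$ has mass at most $e^{-2\ell}\le\eps^2$. Let $\mathcal Y_j$ be the set of recorded points. By \eqref{eq:kkt} and \eqref{eq:markov}, $P(u(\cdot,y)>\Delta)\le\delta^D$ for each $y$. Hence
\[
-C_0\Delta-t_j\le\max_{y\in\mathcal Y_j}u(x,y)=f(x)-\min_{y\in\mathcal Y_j}\big(c(x,y)-g(y)\big)\le\Delta
\]
for all $x\in A\setminus A_j$, where $P(A_j)\le\eps^2+m_j\delta^D$.

In the minimum, round each $y$ to a fixed net of $B_R$ of mesh $t_j/R^{p-1}$, and round each value $g(y)$ to $t_j\Z$. Call the resulting function $f_j$, with $f_j=0$ if $A=\emptyset$. Then $|f-f_j|\le C_2t_j$ on $A\setminus A_j$, for a constant $C_2\ge1$. Moreover, $f_j$ belongs to a fixed class of log-cardinality $\lesssim\ell m_j$.

\step{Step 3: Summing the scales}
Put $f_0=0$, and let $F_j$ be $f_j-f_{j-1}$ truncated at $\pm3C_2t_j$. The class $\cF_j$ of all possible $F_j$ satisfies $\log(2|\cF_j|)\lesssim\ell^Ct_j^{-D}$. Since $D\ge2$ and $t_j\ge\delta$, the first claim follows.

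Let $x\in A$, and let $j$ be the first index with $x\in A_j$. No truncation occurs at $x$ before index $j$, so $|f(x)-\sum_iF_i(x)|\le8C_2t_j$. If there is no such index, the error is at most $C_2t_J\le2C_2\Delta$. Therefore
\[
\int_A\Big|f-\sum_jF_j\Big|^2dP\lesssim\Delta^2+\sum_jt_j^2\big(\eps^2+\ell^C(\delta/t_j)^D\big)\lesssim\ell^C\Delta^2.
\]
On $A^c$ use $|\sum_jF_j|\lesssim\ell^C$, the Cauchy--Schwarz inequality, Lemma \ref{lem:pot} and \eqref{eq:A}. This contributes $\lesssim\ell^C\cE\eps^5$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bias}]
\step{Step 1: Duality}
For the lower bound, insert $(f,g)$ in \eqref{eq:dual} for $(P,Q_n)$ and take expectations.

For the upper bound, let $\hat f,\hat g,\hat u$ belong to $(P,Q_n)$, while $\rho,\pi$ belong to $(P,Q)$. In \eqref{eq:dual} use $\eps\psi(\hat u/\eps)\ge\rho\hat u-\eps\varphi(\rho)$. Since $\int\rho(x,y)\,P(dx)=1$, the terms with $\hat g$ cancel, and
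\[
\cC_\eps(P,Q_n)\le\int\big(c\rho+\eps\varphi(\rho)\big)\,d(P\otimes Q_n)+\int\hat fZ\,dP,
\]
where $Z(x):=\int\rho(x,y)\,(Q-Q_n)(dy)$. The first term has expectation $\cC_\eps(P,Q)$, so it remains to bound $\E\int\hat fZ\,dP$.

Put $R_l=2^{l-1}R$ for $l\ge1$, and partition the product of the supports into
\[
E_0=\{(x,y)\in B_R^2:\rho_R^*(x)\le\Lambda_R\delta^{-10}\},\qquad E_1=B_R^2\setminus E_0,\qquad E_l=B_{R_l}^2\setminus B_{R_{l-1}}^2\quad(l\ge2).
\]
Define $Z_l$ like $Z$, with $\rho1_{E_l}$ in place of $\rho$. Then $Z=\sum_lZ_l$.

\step{Step 2: The main term}
Integrating the tail bound in Lemma \ref{lem:dens} gives
\[
n\,\E\int Z_0^2\,dP\le\int_{E_0}\rho\,d\pi\le\int\big(\rho_R^*\wedge\Lambda_R\delta^{-10}\big)\,dP\lesssim\ell\Lambda_R\lesssim\ell^C\delta^{-D}.
\]
For a fixed function $F$, the quantity $\int FZ_0\,dP$ is the integral against $Q-Q_n$ of the function $y\mapsto\int F\rho1_{E_0}\,dP$, which is bounded by $\|F\|_\infty$. Hoeffding's maximal inequality gives
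\[
\E\max_{F\in\cF_j}\int FZ_0\,dP\lesssim n^{-1/2}\max_{F\in\cF_j}\|F\|_\infty\sqrt{\log(2|\cF_j|)}.
\]
Apply Lemma \ref{lem:approx} to $(P,Q_n)$, and treat $\hat f-\sum_jF_j$ by the Cauchy--Schwarz inequality. Since $\E[\cE(P,Q_n)]=\cE$,
\[
\E\int\hat fZ_0\,dP\lesssim\ell^Cn^{-1/2}\big(\delta^{1-D/2}+\cE^{1/2}\Delta\,\delta^{-D/2}\big).
\]

\step{Step 3: The remaining terms}
For $l\ge1$ put $w_l(x)=\pi(E_l\mid x)\le1$. Then $n\,\E[Z_l(x)^2]\le\rho^*_{R_l}(x)w_l(x)$. Lemma \ref{lem:dens} gives $\int(\rho_{R_l}^*)^{5/6}dP\lesssim\Lambda_{R_l}^{5/6}$. By the inequalities of Jensen and H\"older,
\[
n^{2/3}\,\E\int|Z_l|^{4/3}dP\le\int(\rho^*_{R_l}w_l)^{2/3}dP\lesssim\Lambda_{R_l}^{2/3}\,\pi(E_l)^{1/5}.
\]
Another use of H\"older's inequality, with Lemma \ref{lem:pot}, yields
\[
\E\int|\hat fZ_l|\,dP\lesssim\cE^{1/4}n^{-1/2}\Lambda_{R_l}^{1/2}\,\pi(E_l)^{3/20}.
\]
We have $\pi(E_1)\le\delta^{10}$ by Lemma \ref{lem:dens}. For $l\ge2$, $\pi(E_l)$ is bounded by \eqref{eq:tail} with $r=R_{l-1}$. The sum over $l\ge1$ is therefore $\lesssim\cE\ell^Cn^{-1/2}\delta^{3/2-D/2}$. As $\delta\le\Delta$, the proof is complete.
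\end{proof}

\appendix

\section{Auxiliary lemmas}

A triple $(x_i,b_i,y_i)\in\R^k\times\R\times\R^k$ describes a point $(x_i,b_i)$ and the hyperplane through it with slope $y_i$ and intercept $b_i':=b_i-y_i\cdot x_i$. The height of the $j$-th point above the $i$-th hyperplane is
\[
H_{ij}:=b_j-b_i-y_i\cdot(x_j-x_i)=b_j-y_i\cdot x_j-b_i'.
\]
Fix a smooth $\theta:\R\to[0,1]$ supported in $(-1,1)$, with $\theta=1$ on $[-\frac12,\frac12]$, and put $\theta_r=r^{-1}\theta(\cdot/r)$. The first lemma is an ordered version of the high-low inequality \cite[Theorem 1.7]{CPZ}, which goes back to Roth.

\begin{lemma}\label{lem:hl}
Let $Y\subset\mathbb N$ be finite, and let the triples with $i\in Y$ have norm at most $C_0$. Let $m_1(\lambda)$ be the largest number of $i\in Y$ with $(x_i,b_i)$ in one ball of radius $1/\lambda$. Define $m_2(\lambda)$ likewise with $(y_i,b_i')$. Put
\[
I(r):=\sum_{i,j\in Y,\ i\le j}\theta_r(H_{ij}).
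\]
For $0<r_1\le r_0\le1$ and $A_\lambda:=\min\{\lambda r_0,1,(\lambda r_1)^{-k-2}\}$,
\[
|I(r_0)-I(r_1)|\lesssim r_0|Y|^2+|Y|\log(2|Y|)\sum_{\lambda=2,4,8,\dots}A_\lambda\sqrt{\lambda^{k+2}m_1(\lambda)m_2(\lambda)},
\]
with a constant depending only on $k$ and $C_0$.
\end{lemma}

\begin{proof}
A smooth dyadic partition of unity in frequency gives $\theta_{r_0}-\theta_{r_1}=\Theta_*+\sum_\lambda A_\lambda\Theta_\lambda$. Here $\|\Theta_*\|_\infty\lesssim r_0$ and $\widehat\Theta_\lambda(\xi)=\zeta_\lambda(\xi/\lambda)$, where $\zeta_\lambda$ is supported in $\{\frac12\le|\xi|\le2\}$ and $\|\zeta_\lambda\|_{C^2}\lesssim1$. We claim that for $U,V\subseteq Y$,
\begin{equation}\label{eq:rect}
\Big|\sum_{i\in U,\,j\in V}\Theta_\lambda(H_{ij})\Big|\lesssim\sqrt{|U||V|\,\lambda^{k+2}m_1(\lambda)m_2(\lambda)}.
\end{equation}

Choose a real Schwartz function $\chi$ on $\R^k$ with $\chi(x)\ge1$ for $|x|\le C_0$ and with $\widehat\chi$ compactly supported. Put $\Phi_i(x,b)=\chi(x)\Theta_\lambda(b-y_i\cdot x-b_i')$ and $\Phi=\sum_{i\in U}\Phi_i$. Plancherel's theorem in $b$ gives
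\[
\langle\Phi_i,\Phi_l\rangle=\frac1{2\pi}\int|\zeta_\lambda(\xi/\lambda)|^2\,\widehat{\chi^2}\big(\xi(y_i-y_l)\big)\,e^{-\mathrm i\xi(b_i'-b_l')}\,d\xi.
\]
This vanishes unless $|y_i-y_l|\lesssim1/\lambda$. In that case, two integrations by parts bound it by $C\lambda(1+\lambda|b_i'-b_l'|)^{-2}$. Hence $\|\Phi\|_2^2\lesssim\lambda|U|m_2(\lambda)$.

The Fourier transform of $\Phi$ is supported in a ball of radius $C\lambda$. So $\Phi=\Phi*\omega_\lambda$, where $\omega_\lambda=\lambda^{k+1}\omega(\lambda\,\cdot)$ for a fixed Schwartz function $\omega$. It follows that $|\Phi|^2\lesssim|\Phi|^2*|\omega_\lambda|$, and therefore
\[
\sum_{j\in V}|\Phi(x_j,b_j)|^2\lesssim\lambda^{k+1}m_1(\lambda)\|\Phi\|_2^2.
\]
The left side of \eqref{eq:rect} is at most $\sum_{j\in V}|\Phi(x_j,b_j)|$, so the Cauchy--Schwarz inequality proves the claim.

Finally, bisect $Y$ repeatedly, as in the Rademacher--Menshov inequality. This splits $\{i\le j\}$ into $\lesssim\log(2|Y|)$ families of products $U\times V$, one of which is the diagonal. Within a family the sets $U$ are disjoint, and so are the sets $V$. Thus $\sum\sqrt{|U||V|}\le|Y|$ for each family. Summing \eqref{eq:rect} proves the lemma.
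\end{proof}

The second lemma selects the scales at which the first is applied. Its proof uses the idea of maximizing a derivative, familiar from \cite{Pre}. For a function $G$ on $\R_+^2=[0,\infty)^2$ put
\[
\Sigma_sG(z):=G(z+se_1)+G(z+se_2)-2G(z).
\]

\begin{lemma}\label{lem:lip}
Let $G:\R_+^2\to\R$ be Lipschitz with $G\ge G(0)$. Let $\eta\in(0,1]$ and $M\in\mathbb N$. Then there are $z\in\R_+^2$ and $\tau>0$, with $|z|+\tau$ arbitrarily small, such that
\[
\Sigma_sG(z+i\tau e_1)\ge-\eta(s\vee\tau)\qquad\text{for all }s\ge0,\ i=0,\dots,M.
\]
\end{lemma}

\begin{proof}
Let $L\ge1$ be a Lipschitz constant of $G$. All functions $U$ below are $L$-Lipschitz on $\R_+^2$.

\step{Step 1: Blow-ups}
Call $(z,\tau)$ a \emph{witness} for $U$ if
\[
\inf_{s\ge0,\ 0\le i\le M}\frac{\Sigma_sU(z+i\tau e_1)}{s\vee\tau}>-\eta.
\]
Call $U$ \emph{regular at $v$} if $\Sigma_sU(v)\ge-\eta s/2$ for all $s\geq0$. We use the following fact.
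\begin{itemize}
\item[$(*)$] If $U_m\to U$ locally uniformly and each $U_m$ is regular at $0$, then a witness for $U$ is a witness for $U_m$ for all large $m$.
\end{itemize}
For large $s$ this follows from $\Sigma_sU_m(z')\ge-\eta s/2-4L|z'|$. For bounded $s$ it follows from the convergence.

A \emph{blow-up} of $U$ at $v$ is a locally uniform limit of $(U(v+r\,\cdot)-U(v))/r$ along a sequence $r\downarrow0$. Blow-ups exist by the Arzel\`a--Ascoli theorem. Suppose that $U$ is regular at $v$ and that a blow-up at $v$ has a witness $(z,\tau)$. By $(*)$, $(v+rz,r\tau)$ is then a witness for $U$ for arbitrarily small $r$. It therefore suffices to show that every $U\ge U(0)=0$ has a witness. Assume that this fails.

\step{Step 2: An extremal counterexample}
Let $\Lambda=4(L+2)^2/\eta$ and $\xi^0=(\Lambda,\Lambda)$. Expanding the square shows that
\begin{equation}\label{eq:xi}
|\xi|_\infty\le L+2\quad\text{and}\quad|\xi+\xi^0|\ge|\xi^0|\qquad\Longrightarrow\qquad\xi_1+\xi_2\ge-\eta/4.
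\end{equation}
Let $\mathcal U$ be the set of pairs $(U,\xi)$ such that $U$ has no witness and
\[
U(0)=0,\qquad U(v)\ge\xi\cdot v\ \text{ on }\R_+^2,\qquad|\xi|_\infty\le L+1,\qquad|\xi+\xi^0|\ge|\xi^0|.
\]
By assumption $\mathcal U$ contains a pair with $\xi=0$. By \eqref{eq:xi}, all these $U$ are regular at $0$, so $(*)$ shows that $\mathcal U$ is compact. Choose $(U,\xi)\in\mathcal U$ for which $\zeta:=\xi+\xi^0$ has maximal norm. Put
\[
W(v)=U(v)-\xi\cdot v\ge0,\qquad\widetilde W(v)=\min_{v'\in\R_+^2}\Big\{W(v')+\frac\eta8|v-v'|\Big\}\quad(v\in\R^2).
\]
Then $\widetilde W$ is $\eta/8$-Lipschitz and $\widetilde W(0)=0$. Since $W$ is Lipschitz, $W\le C\widetilde W$ on $\R^2_+$.

\step{Step 3: A linear blow-up}
Let $\widetilde W$ be differentiable at $v$, let $v'$ attain the minimum, and put $\xi'=\xi+\nabla\widetilde W(v)$. For $w\in\R_+^2$,
\[
U(v'+w)-U(v')\ge\xi\cdot w+\widetilde W(v+w)-\widetilde W(v).
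\]
Hence $U$ is regular at $v'$. A blow-up $U'$ at $v'$ thus has no witness, and it satisfies $U'(w)\ge\xi'\cdot w$. In particular $\xi_1',\xi_2'\le L$. If $|\xi'+\xi^0|>|\zeta|$, then \eqref{eq:xi} gives $\xi_1'+\xi_2'\ge-1$, so $|\xi'|_\infty\le L+1$ and $(U',\xi')\in\mathcal U$. This contradicts maximality.

Thus $|\zeta+\nabla\widetilde W|\le|\zeta|$ almost everywhere, and consequently
\[
0\le W(v)\le C\widetilde W(v)\le C\big(|\zeta||v|-\zeta\cdot v\big),\qquad v\in\R_+^2.
\]
The right side vanishes to second order at $v=\zeta\in\R_+^2$. So $U$ is regular at $\zeta$, and its blow-up there is $w\mapsto\xi\cdot w$. By \eqref{eq:xi}, every pair is a witness for this linear function. Then $U$ has a witness, a contradiction.
\end{proof}

\section{Proof of Proposition \ref{prop:sph}(ii)}\label{app:inc}

The anisotropic cells, the function $F$ and the use of stable directions below are adapted from \cite{CPZ}.

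\begin{proof}
Put $b_i=|x_i|^2/2$, so that $H_{ij}=q_{ij}/2$. After halving $\sigma$, we have $|H_{ij}|\ge\sigma$ for $i<j$. The points $(x_i,b_i)$ are $\sigma/2$-separated, so $N\lesssim\sigma^{-k-1}$. If the claim fails, there are therefore $\eta\in(0,1]$ and a sequence of configurations with $\sigma\to0$ and
\[
N\ge\sigma^{-\gamma-\eta},\qquad\gamma:=\frac{k+2}2+\eta.
\]
Write $A\lessapprox B$ if $A\le\sigma^{-o(1)}B$ along the sequence, uniformly in the other parameters. Write $A\approx B$ if this holds in both directions.

\step{Step 1: Cells}
For $z\in\R_+^2$ put $w_1=\sigma^{z_1}$ and $w_2=\sigma^{z_2}$. Partition the indices into \emph{$z$-cells} according to three data: the cube of the grid $w_1\Z^k$ containing $x_i$; the cube of $w_2\Z^k$ containing $y_i$; and the interval of $w_1w_2\Z$ containing $b_i-\bar y\cdot x_i$, where $\bar y$ is the lower corner of the second cube. Call $i,j$ \emph{$z$-close} if
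\[
|x_i-x_j|\lesssim w_1,\qquad|y_i-y_j|\lesssim w_2,\qquad|H_{ij}|\lesssim w_1w_2.
\]
Members of one $z$-cell are $z$-close. Up to constants, closeness is symmetric and transitive, because
\begin{equation}\label{eq:cocycle}
H_{ij}=H_{il}+H_{lj}+(y_l-y_i)\cdot(x_j-x_l).
\end{equation}
For $\tau\ge0$, split each $z$-cell into \emph{$(z,\tau)$-cells} according to the cube of $w_2\sigma^\tau\Z^k$ containing $y_i$. Counting cubes and intervals gives the following.
\begin{itemize}
\item[(C1)] The indices $z$-close to a given one meet $\lesssim\sigma^{-(k+1)|z-z'|_1}$ of the $z'$-cells.
\item[(C2)] A $z$-cell contains $\lesssim\sigma^{-k\tau}$ of the $(z,\tau)$-cells.
\item[(C3)] A $(z,\tau)$-cell meets $\lesssim\sigma^{-\tau}$ of the $(z+\tau e_2)$-cells.
\end{itemize}
For (C1) and (C3), note that on the indices $j$ that are $z$-close to $i$, the quantity $b_j-y\cdot x_j$ varies by $\lesssim w_1(w_2+|y-y_i|)$ for any fixed $y$.

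\step{Step 2: Equalizing the cells}
Let $\Gamma=[0,1]^3\cap m^{-1}\Z^3$, where $m\to\infty$ so slowly that $(C\log(1/\sigma))^{|\Gamma|}\approx1$. By the pigeonhole principle, there are numbers $N(z,\tau)$ and a set $X'$ of $\vartheta N$ indices, with $\vartheta\approx1$, with the following property. For every $(z,\tau)\in\Gamma$, each $(z,\tau)$-cell meeting $X'$ has size in $[N(z,\tau),2N(z,\tau))$.

Whenever such a cell has fewer than $\vartheta N(z,\tau)/(2|\Gamma|)$ members left in $X'$, delete them, and repeat. At most $N/N(z,\tau)$ cells of each type meet $X'$, so at most half of $X'$ is deleted. Let $X$ be what remains. From now on, a cell means a nonempty intersection of a cell with $X$. Then $|X|\approx N$, and for $(z,\tau)\in\Gamma$ all $(z,\tau)$-cells have size $\approx N(z,\tau)$. Write $N(z)=N(z,0)$.

For $z\in\R^2_+$ let $\sigma^{-F_\sigma(z)}$ be the number of $z$-cells. By (C1),
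\[
|F_\sigma(z)-F_\sigma(z')|\le(k+1)|z-z'|_1+o(1).
\]
Along a subsequence, $F_\sigma$ converges locally uniformly to a Lipschitz function $F$ with $F(0)=0$. At grid points $N(z)\approx|X|\sigma^{F(z)}$. Using (C1) with the nearest grid point, we get for all $z\in[0,1]^2$ and $i\in X$
\begin{equation}\label{eq:close}
\#\{j\in X:j\text{ is $z$-close to }i\}\lessapprox|X|\sigma^{F(z)}.
\end{equation}
If $z_1+z_2\ge1$, then (C1) splits each $z$-cell into $O(1)$ sets on which $|H_{ij}|<\sigma$. These sets are singletons. Hence $F(z)\ge\gamma+\eta$ for such $z$.

\step{Step 3: Choice of scales}
The function $G(z)=F(z)-\gamma\min\{z_1+z_2,1\}$ vanishes at $0$, and $G\ge\eta$ where $z_1+z_2\ge1$. So it attains its minimum at some $z^*$ with $z_1^*+z_2^*<1$. Apply Lemma \ref{lem:lip} to $G(z^*+\cdot)$ with $M\ge4k/\eta$. This gives $\tau>0$ and points $z^i=z^0+i\tau e_1$, $0\le i\le M$, with $z_1^i+z_2^i+\tau<1$ and
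\begin{equation}\label{eq:good}
\Sigma_sF(z^i)\ge(k+2+2\eta)s-\eta(s\vee\tau),\qquad0\le s\le1-z_1^i-z_2^i.
\end{equation}
Round $z^0$ and $\tau$ to the grid. This changes all exponents by $o(1)$.

Define $d_i$ by $\sigma^{d_i}=N(z^i,\tau)/N(z^i)$. By (C2), $-o(1)\le d_i\le k\tau+o(1)$. So some $i<M$ satisfies $d_i-d_{i+1}\le\eta\tau/4+o(1)$. Put
\[
z=z^i,\qquad z'=z+\tau e_1,\qquad z''=z+\tau e_2,\qquad T=1-z_1-z_2>\tau.
\]
Comparing numbers of cells by (C3) gives $N(z'')\gtrapprox\sigma^\tau N(z,\tau)$. Therefore
\begin{equation}\label{eq:stable}
\frac{N(z')N(z'')}{N(z',\tau)}\gtrapprox\sigma^{\tau+\eta\tau/4}N(z).
\end{equation}

\step{Step 4: Many incidences at a coarse scale}
For $l\in X$, let $V_l$ be its $z'$-cell and $U_l$ its $z''$-cell. Call $l$ \emph{central} if at least a quarter of $U_l$ is $\le l$ and at least a quarter of $V_l$ is $\ge l$. At least half of $X$ is central, so the same is true of some $z$-cell $Y_0$. Let $Y=\bigcup_{l\in Y_0}(U_l\cup V_l)$. All its members are $z$-close to a fixed $l_0\in Y_0$, so $|Y|\approx N(z)$.

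Let $l\in Y_0$ be central. By \eqref{eq:cocycle}, every $(i,j)\in U_l\times V_l$ satisfies $|H_{ij}|\lesssim w_1w_2\sigma^\tau$. At least $1/16$ of these pairs have $i\le j$. The set $U_l\cap V_l$ lies in one $(z',\tau)$-cell. Hence the central $l\in Y_0$ produce $\gtrapprox N(z)/N(z',\tau)$ distinct products $U_l\times V_l$, and distinct products are disjoint. By \eqref{eq:stable},
\begin{equation}\label{eq:count}
\#\{(i,j)\in Y^2:i\le j,\ |H_{ij}|\le Cw_1w_2\sigma^\tau\}\gtrapprox\sigma^{\tau+\eta\tau/4}|Y|^2.
\end{equation}

Now replace the triples with index in $Y$ by
\[
\Big(\frac{x_i-x_{l_0}}{w_1},\ \frac{H_{l_0i}}{w_1w_2},\ \frac{y_i-y_{l_0}}{w_2}\Big).
\]
These are bounded, and their heights are $H_{ij}/(w_1w_2)$. Let $I,m_1,m_2$ from Lemma \ref{lem:hl} refer to the new triples. Take $r_0=2C\sigma^\tau$, with $C$ from \eqref{eq:count}, and $r_1=\sigma^T=\sigma/(w_1w_2)$. Only the terms with $i=j$ contribute to $I(r_1)$. Thus
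\begin{equation}\label{eq:two}
I(r_0)\gtrapprox\sigma^{\eta\tau/4}|Y|^2,\qquad I(r_1)=\sigma^{-T}|Y|.
\end{equation}

\step{Step 5: The contradiction}
Let $\lambda=\sigma^{-s}$ with $0\le s\le T$. Indices counted together in $m_1(\lambda)$ are $(z+se_1)$-close. Those counted together in $m_2(\lambda)$ are $(z+se_2)$-close, by the identity $H_{ij}=b_j'-b_i'+(y_j-y_i)\cdot x_j$ for the new triples. From \eqref{eq:close} and \eqref{eq:good},
\begin{equation}\label{eq:err}
\sqrt{\lambda^{k+2}m_1(\lambda)m_2(\lambda)}\lessapprox|Y|\,\sigma^{\frac12(\Sigma_sF(z)-(k+2)s)}\lessapprox|Y|\,\sigma^{\eta s-\frac\eta2(s\vee\tau)}.
\end{equation}
Taking $s=T$ and using $m_1,m_2\ge1$ gives $\sigma^{-T}\lessapprox\sigma^{\eta\tau/2}|Y|$. Hence $I(r_1)\lessapprox\sigma^{\eta\tau/2}|Y|^2$.

Next, $A_\lambda\lesssim\sigma^{(\tau-s)_+}$, and $(\tau-s)_++\eta s-\frac\eta2(s\vee\tau)\ge\eta\tau/2$. By \eqref{eq:err}, each of the $O(\log(1/\sigma))$ summands in Lemma \ref{lem:hl} with $\lambda\le1/r_1$ is $\lessapprox\sigma^{\eta\tau/2}|Y|$. The summands with $\lambda>1/r_1$ are dominated by a geometric series with the same bound, because $m_1$ and $m_2$ are nonincreasing. Lemma \ref{lem:hl} now gives
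\[
I(r_0)\lessapprox\sigma^{\eta\tau/2}|Y|^2.
\]
Since $\tau$ is bounded away from zero, this contradicts \eqref{eq:two}.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

We perturb the potentials of a matching by signs. A similar perturbation is used in \cite[Section 3]{LOW}.

\begin{proof}
\step{Step 1: A large matching}
If $h(s)=s^p$, let $x_i=y_i$ run over $t^{1/p}\Z^d\cap B_1$ and put $f_i=g_i=0$. This is a $t$-matching of size $\gtrsim t^{-d/p}$.

If $h(s)=(s-1)_+$, let $y_i$ run over $\big(2t\Z\times(\sqrt{8t}\,\Z)^{d-1}\big)\cap B_{1/2}$. Put $x_i=y_i+e_1$ and $f_i=-g_i=y_i\cdot e_1/2$. For $v=x_i-y_j=(v_1,v')\in\R\times\R^{d-1}$ we have $|v|\le2$, and
\[
c(x_i,y_j)-f_i-g_j=\frac12\big||v|-1\big|+\frac12(|v|-v_1)\ge\max\Big\{\frac{|v_1-1|}2,\frac{|v'|^2}8\Big\}.
\]
The left side is $0$ for $i=j$ and at least $t$ otherwise. This is a $t$-matching of size $\gtrsim t^{-(d+1)/2}$.

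In either case keep $N$ pairs, where $2\le N\le t^{-D}\le n$ and $N\gtrsim t^{-D}$. Let $\mu$ and $\nu$ be uniform on the $x_i$ and the $y_i$, respectively.

\step{Step 2: The bias}
Put $m=N^{-1}\sum_i(f_i+g_i)$. The diagonal coupling gives
\[
\cC_\eps(\mu,\nu)\le m+\eps\varphi(N)/N+\eps(1-1/N)\varphi(0).
\]
Let $s_i$ be the sign of $\mu_n(\{x_i\})-\nu_n(\{y_i\})$. In \eqref{eq:dual} for $(\mu_n,\nu_n)$, use
\[
f(x_i)=f_i+\eps\varphi'(N)+s_it/4,\qquad g(y_i)=g_i-s_it/4.
\]
Then $u=\eps\varphi'(N)$ on the diagonal, and $u\le\eps\varphi'(N)-t/2$ off it. The diagonal has expected $\mu_n\otimes\nu_n$-mass $1/N$. Moreover, $\psi$ is nondecreasing, $\psi\ge-\varphi(0)$, and $\psi(\varphi'(N))=N\varphi'(N)-\varphi(N)$. Taking expectations,
\[
\E[\cC_\eps(\mu_n,\nu_n)]-\cC_\eps(\mu,\nu)\ge\frac t4\sum_i\E\big|\mu_n(\{x_i\})-\nu_n(\{y_i\})\big|-\eps\Big[\psi\Big(\varphi'(N)-\frac t{2\eps}\Big)+\varphi(0)\Big].
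\]

By \cite{BK}, a binomial variable $B$ with parameters $n\ge2$ and $q\in[1/n,1-1/n]$ satisfies $\E|B-nq|\ge\sqrt{nq(1-q)/2}$. Together with Jensen's inequality in $\nu_n$, this shows that the first term is
\[
\gtrsim t\sqrt{N/n}\gtrsim t^{1-D/2}n^{-1/2}\ge n^{-1/2}.
\]
If $\alpha>1$, then $\eps\varphi'(N)\le\eps\delta^{-\beta D}=\delta\le t/2$. Since $\psi=-\varphi(0)$ on $(-\infty,0]$, the bracket vanishes. If $\alpha=1$, the bracket equals $Ne^{-t/(2\eps)}\le1/n$. This is at most half the first term, because $t\le1/C$ forces $n$ to be large.
\end{proof}

\end{document}
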